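\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\SJD}{\mathcal{SJD}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Scaling of MCMC algorithms without independence:\\ the fluctuation--dissipation approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For product targets in dimension $d$, Metropolis algorithms based on high order integrators admit proposal variances $d^{-\mu}$ with $\mu>0$ as small as desired. We prove that such scalings do not require independence, sparsity or convexity. It is enough that the derivative tensors of the potential, regarded as matrices, have bounded spectral norm. For analytic potentials of this kind we construct an explicit, exactly reversible Metropolis--Hastings algorithm for which the inverse proposal variance and the number of gradient evaluations per step are both polylogarithmic in $d$. If the target is also strongly log-concave with condition number $\kappa$, accuracy $\varepsilon$ in total variation costs $\kappa\,\mathrm{polylog}(d\kappa/\varepsilon)$ gradient evaluations. In particular, well-conditioned logistic regression posteriors can be sampled in nearly linear time for every design matrix. The proofs rest on a matrix-valued fluctuation--dissipation inequality, which shows that stationary Hamiltonian trajectories are smooth on a time scale almost independent of the dimension.
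\end{abstract}

\section{Introduction}
This paper studies how Metropolised gradient-based samplers scale with the dimension when the components of the target
\begin{equation}\label{eq:target}
\pi(q)\propto\exp(-V(q)),\qquad q\in\R^d,
\end{equation}
are dependent. For products of identical factors, the variance $\delta$ of the proposal has to be of order $d^{-1}$ for Random Walk Metropolis \cite{RGG}, $d^{-1/3}$ for MALA \cite{RR} and $d^{-1/5}$ for fMALA \cite{DRVZ}. Dobson, Sanz-Serna and Zygalakis \cite{DSZ} placed these results in a common framework. They showed that, for products, one step of a suitable volume preserving, reversible integrator achieves $\delta=d^{-\mu}$ with $\mu>0$ arbitrarily small. High order integrators had been proposed with a similar aim in lattice field theory \cite{CG}.

A product can be sampled one factor at a time, so the interest of such results lies in what they predict for other targets. The classical exponents extend to certain changes of measure from a product \cite{BRS}. For densely coupled targets, such as regression posteriors, the available guarantees are far from the prediction. Chen, Gatmiry and Jiang \cite{CGJ} proved that Metropolised Hamiltonian Monte Carlo costs about $d^{1/4}$ gradient evaluations from a warm start, provided that $\nabla^3V$ is bounded as a $d\times d^2$ matrix. Warm starts at the same cost are constructed in \cite{ZAC}.

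More is known for algorithms that need not leave $\pi$ invariant. For generalized linear models, \cite{MMWBJ} obtains the exponent $1/4$. Lee, Song and Vempala \cite{LSV} reach a polylogarithmic cost in Wasserstein distance by solving Hamilton's equations by collocation, but they need the design matrix $X$ to be \emph{incoherent}: their bound grows polynomially with the largest absolute row sum of $XX^T$. That quantity is of order $\sqrt d$ for a square Gaussian design of unit spectral norm. For general smooth, strongly log-concave targets, small powers of $d$ are obtained in \cite{CCLZa,CCLZb}. In the same generality, with condition number $2$, it is shown in \cite{OAI} that $d^{o(1)}$ queries give total variation error $1/10$ if the computation between queries is unrestricted; see also \cite{GYHLTC}.

Here we assume the analogue for higher derivatives of the hypothesis in \cite{CGJ}. It covers products and regression models with \emph{arbitrary} design, and it involves no convexity. We prove the following.
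\begin{itemize}
\item The implicit Gauss integrators suggested in \cite{DSZ} attain $\delta=d^{-\mu}$ for every $\mu>0$ (Theorem~\ref{th:gauss}).
\item \emph{Any} sufficiently accurate integrator can be Metropolised exactly, with high acceptance probability, even if it is neither volume preserving nor reversible (Theorem~\ref{th:metro}). This yields explicit algorithms with $\delta=d^{-\mu}$ and, for analytic potentials, with $1/\delta$ polylogarithmic in $d$ (Theorem~\ref{th:explicit}).
\item For strongly log-concave analytic targets the total cost is $\kappa\,\mathrm{polylog}(d\kappa/\varepsilon)$ (Theorem~\ref{th:mix}). This removes the incoherence assumption of \cite{LSV}.
\end{itemize}
Our class contains the Gaussians, for which the number of queries must grow logarithmically with $d$ \cite{CDLLN}. The dependence on $d$ is therefore optimal up to the power of the logarithm.

The key step is a bound on the time derivatives of stationary Hamiltonian trajectories (Theorem~\ref{th:reg}). It combines two known tools. One is the classical fluctuation--dissipation, or Kubo--Martin--Schwinger, identity \cite{GV}. The other is the proof by integration by parts \cite{Tr} of the noncommutative Khintchine inequality \cite{LP}. The use of iterated collocation in sampling is taken from \cite{LSV}.

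There are six sections. Section~\ref{sec:prelim} describes the targets and the integrators. Section~\ref{sec:ham} states the regularity theorem and applies it to the Gauss methods. The explicit algorithm and its mixing time are the subject of Section~\ref{sec:MH}. The longer proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:outlook} discusses what is left open.

\section{Preliminaries}\label{sec:prelim}
Throughout, $V$ is infinitely differentiable and $e^{-V}$ is integrable. The symbol $\|\cdot\|$ denotes the Euclidean norm and the associated operator norms. The letters $c,c_0,c_1,\dots$ denote absolute constants, and $c$ may change between occurrences.

\subsection{The targets}\label{sec:targets}
Let $T$ be a tensor with $j\ge2$ indices and let $I$ be a nonempty proper subset of $\{1,\dots,j\}$. The \emph{flattening} $T_I$ is the matrix whose rows are labelled by the indices in the positions $I$ and whose columns are labelled by the remaining indices. We set
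\[
\|T\|_\flat=\max_I\|T_I\|.
\]
For $j=2$ this is the spectral norm. If $TM$ denotes the contraction of the last index of $T$ with a matrix $M$, then
\begin{equation}\label{eq:submult}
\|TM\|_\flat\le\|T\|_\flat\|M\|,
\end{equation}
because each flattening gets multiplied by the Kronecker product of $M$ or $M^T$ with an identity matrix. We use two conditions, in which $L>0$ and $s\ge3$.

\medskip
\emph{Condition 1.} For $2\le j\le s$ and all $q$, $\|\nabla^jV(q)\|_\flat\le L^{j/2}$.

\medskip
\emph{Condition 2.} For all $j\ge2$ and all $q$, $\|\nabla^jV(q)\|_\flat\le(j-2)!\,L^{j/2}$.
\medskip

Replacing $V(q)$ by $V(q/\sqrt L)$ reduces Condition 1 to the case $L=1$. Under Condition 2, the potential $V(q/(s\sqrt L))$ satisfies Condition 1 with $L=1$, for any given $s$. The algorithms are always applied to these rescaled potentials.

Both conditions behave well under the usual ways of building models.
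\begin{itemize}
\item \emph{Products.} If $V(q)=\sum_iW_i(q_i)$, where the $q_i$ are disjoint blocks of coordinates, the flattenings are block diagonal apart from zero rows and columns. So $L$ is the largest of the constants of the $W_i$.
\item \emph{Linear maps.} If $V(q)=W(Xq)$, the flattenings for $W$ are multiplied on both sides by Kronecker powers of $X$. So $L$ is multiplied by $\|X\|^2$.
\item \emph{Sums.} When potentials are added, the constants $L$ add.
\end{itemize}
These rules cover sums of low-dimensional functions of linear features, for instance lattice models whose interactions have bounded derivatives, or nonconvex regression with Student errors. Our running example is logistic regression, with an $m\times d$ design matrix $X$, responses $y_i\in\{0,1\}$ and a Gaussian prior:
\begin{equation}\label{eq:logistic}
V(q)=\sum_{i=1}^m\Big(\log\big(1+e^{(Xq)_i}\big)-y_i(Xq)_i\Big)+\frac{\lambda_0}{2}\|q\|^2 .
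\end{equation}
The second derivative of $\log(1+e^x)$ is $1/(4\cosh^2(x/2))$, which has modulus at most $1$ for $|\mathrm{Im}\,x|\le1$. By Cauchy's estimate, Condition 2 holds with $L=\|X\|^2+\lambda_0$, whatever the matrix $X$.

\subsection{Hamiltonian dynamics}
Put $z=(q,p)$, $H(z)=\frac12\|p\|^2+V(q)$ and $\Pi\propto e^{-H}$. Let $\varphi_t$ be the flow of
\[
\dot z=J\nabla H(z),\qquad J=\begin{pmatrix}0&I_d\\-I_d&0\end{pmatrix}.
\]
Assume Condition 1 with $L=1$. Then $H$ satisfies the same bounds as $V$. The flow is globally defined and symplectic, and it preserves $H$ and $\Pi$.

Unless stated otherwise, expectations are taken with $z\sim\Pi$. We write $\|f\|_\rho$ for the $L^\rho(\Pi)$ norm of $\|f\|$ when $f$ is vector valued, and of $\|f\|_\flat$ when $f$ is matrix or tensor valued.

From $H(z+v)\le H(z)+\langle v,\nabla H(z)\rangle+\|v\|^2/2$ and $\E\, e^{H(z)-H(z+v)}=1$ we obtain $\E\, e^{-\langle v,\nabla H\rangle}\le e^{\|v\|^2/2}$. Consequently
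\begin{equation}\label{eq:moments}
\E\nabla H=0,\qquad \|\nabla V\|_2\le\sqrt d,\qquad \|\nabla H\|_2\le\sqrt{2d},\qquad\|\nabla H\|_\rho\le c\sqrt{\rho d}\quad(\rho\ge2).
\end{equation}
It also follows that $\E(H(z+v)-H(z))\le\|v\|^2/2$. By Pinsker's inequality,
\begin{equation}\label{eq:shift}
\text{translation by $v$ moves $\Pi$, or $\pi$, by at most $\|v\|/2$ in total variation.}
\end{equation}

\subsection{The integrators}
Fix $n\ge1$ and $0<h\le1/2$. Let $t_i$, $w_i$, $i=1,\dots,n$, be the nodes and weights of the Gauss--Legendre rule on $[0,1]$, and let $\cI g$ be the polynomial of degree less than $n$ that interpolates $g$ at the nodes. The rule is exact up to degree $2n-1$, and so
\begin{equation}\label{eq:stable}
\int_0^1\|\cI g\|\,dt\le\Big(\int_0^1\|\cI g\|^2dt\Big)^{1/2}=\Big(\sum_iw_i\|g(t_i)\|^2\Big)^{1/2}\le\max_i\|g(t_i)\|.
\end{equation}
Therefore the map
\[
(\cT y)(t)=z+h\int_0^t\cI[J\nabla H(y)](u)\,du
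\]
is a contraction, with constant $h$, on $C([0,1];\R^{2d})$. Let $y_0\equiv z$ and $y_{l+1}=\cT y_l$, and let $y_\infty$ be the fixed point. We consider two integrators.
\begin{itemize}
\item \emph{The Gauss method} $\psi^G(z)=y_\infty(1)$ is implicit, volume preserving and reversible \cite{SC}. For $n=1$ it is the implicit midpoint rule.
\item \emph{The explicit method} $\psi^E(z)=y_n(1)$ uses at most $n^2$ gradient evaluations. In general it is neither volume preserving nor reversible.
\end{itemize}
Since $\sup_t\|y_1-y_0\|=h\|\nabla H(z)\|$, all the $y_l$ stay within $2h\|\nabla H(z)\|$ of $z$, and
\begin{equation}\label{eq:picard}
\|\psi^E(z)-\psi^G(z)\|\le2h^{n+1}\|\nabla H(z)\|,\qquad \|\psi_q(z)-q-hp\|\le2h^2\|\nabla H(z)\|.
\end{equation}
Here $\psi_q$ is the position component of either method. Thus both give MALA-like proposals with variance $\delta=h^2$.

Let $e_l$ and $f_l$ be uniform bounds for the first and second derivatives of $y_l$ with respect to $z$. By \eqref{eq:stable} we may take $e_{l+1}\le1+he_l$ and $f_{l+1}\le h(f_l+e_l^2)$, so that $e_l\le2$ and $f_l\le4$. The same estimates without $\cI$ apply to the exact flow. Hence
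\begin{equation}\label{eq:second}
\|(\psi^E)''\|\le4,\qquad\|\varphi_h''\|\le4.
\end{equation}

\section{Scaling within the Hamiltonian framework}\label{sec:ham}
\subsection{A general regularity result}
All our results depend on the following theorem.

\begin{theorem}\label{th:reg}
There is an absolute constant $c_0\ge3$ with the following property. Let $n\ge1$, assume Condition 1 with $s=2n+1$ and $L=1$, and set
\[
\Omega=c_0\,n^4\log(4d).
\]
Then, for every $t$,
\[
\Big\|\frac{d^n}{dt^n}\nabla H(\varphi_t(z))\Big\|_2\le\sqrt d\;\Omega^n .
\]
\end{theorem}

The point is that the power of $d$ is the same as for a product target, for every $n$. Expanding the derivative into elementary differentials and bounding them one at a time does not give this. For instance, $v=\nabla^3V[p,p]$ may have length of order $\sqrt d$, and the hypothesis then bounds $\nabla^3V[v,v]$ only by a multiple of $d$. The loss increases with $n$.

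We give the idea here and the proof in Section~\ref{sec:proofs}. Let $\cL f=\langle\nabla f,J\nabla H\rangle$ be the derivative along the flow. Integration by parts and the antisymmetry of $J$ give the fluctuation--dissipation identity
\[
\E(g\,\cL f)=\E\langle\nabla f,J\nabla g\rangle .
\]
The right-hand side no longer contains the large vector $\nabla H$. Now an increment $g=u\circ\varphi_\tau-u$ equals $\cL f$ with $f=\int_0^\tau u\circ\varphi_t\,dt$. If $u$ is $1$-Lipschitz and $\tau\le1$, it follows that $\E g^2\le c\tau$ in every dimension. So one derivative in space yields half a derivative in time. We apply a matrix version of this observation, repeatedly, to the tensors $\nabla^jH$. This controls the Jacobian of the flow in spectral norm. The factor $\sqrt d$ enters only once, at the end, through the relation $\dot z(t)=\varphi_t'(z)\dot z(0)$.

\subsection{Acceptance probability and squared jumping distance}
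The error of a collocation method can be bounded using only the smoothness of the \emph{exact} trajectory. This is the reason for our choice of integrators.

\begin{lemma}\label{lem:error}
Under the hypotheses of Theorem~\ref{th:reg}, let $h\le1/(2\Omega)$ and define
\[
\cE(z)=\|\psi^G(z)-\varphi_h(z)\|+2h^{n+1}\|\nabla H(z)\|.
\]
Then
\[
\|\psi^G-\varphi_h\|_2\le2h\sqrt d\,(\Omega h)^n,\qquad \|\psi^E-\varphi_h\|_2\le\|\cE\|_2\le\sqrt d\,(\Omega h)^n .
\]
\end{lemma}
\begin{proof}
Put $x(t)=\varphi_{th}(z)$ and $g(t)=J\nabla H(x(t))$. By contraction,
\[
\sup_t\|y_\infty-x\|\le2\sup_t\|\cT x-x\|\le2h\int_0^1\|g-\cI g\|\,dt.
\]
By the Hermite--Genocchi formula, $g(t)-\cI g(t)$ equals $\prod_i(t-t_i)/n!$ times an average of $g^{(n)}$ with respect to a deterministic probability measure on $[0,1]$. Minkowski's inequality and Theorem~\ref{th:reg} bound its $L^2$ norm by $\sqrt d\,(\Omega h)^n$. This proves the first estimate. The second follows from \eqref{eq:moments} and \eqref{eq:picard}, since $(2+2\sqrt2)h\le1$.
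\end{proof}

The algorithm associated with $\psi^G$ in \cite{DSZ} draws $p\sim N(0,I_d)$, proposes $q^\star=\psi^G_q(q,p)$, and accepts with probability $a=\min(1,e^{-\Delta})$, where $\Delta=H(\psi^G(z))-H(z)$.

\begin{theorem}\label{th:gauss}
Under the hypotheses of Lemma~\ref{lem:error}, the algorithm based on the $n$-stage Gauss method satisfies
\[
\E(1-a)\le4dh\,(\Omega h)^n .
\]
In particular, for fixed $n$ and $\delta=h^2=d^{-2/(n+1)}/\log^2d$, the expected acceptance probability tends to $1$ as $d\to\infty$, uniformly over the targets.
\end{theorem}
\begin{proof}
Let $e=\psi^G-\varphi_h$. By conservation of energy, $1-a\le|\Delta|\le\|\nabla H\circ\varphi_h\|\,\|e\|+\|e\|^2/2$. Now apply the Cauchy--Schwarz inequality, \eqref{eq:moments} and Lemma~\ref{lem:error}.
\end{proof}

The progress of the chain is measured by the squared jumping distance $\SJD_d=d^{-1}\E(\|q^\star-q\|^2a)$. By \eqref{eq:moments} and \eqref{eq:picard}, $\|q^\star-q-hp\|_2\le3h^2\sqrt d$. Moreover $\E(\|p\|^2(1-a))\le\sqrt3\,d\,(\E(1-a))^{1/2}$. Therefore
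\begin{equation}\label{eq:sjd}
\SJD_d/h^2\to1\qquad\text{whenever }h\to0\text{ and }\E a\to1 .
\end{equation}

\section{Explicit Metropolis--Hastings algorithms}\label{sec:MH}
The algorithm just analysed preserves $\pi$ only if the Gauss equations are solved exactly. We now construct an algorithm that is exact and uses a fixed, finite number of gradient evaluations.

\subsection{Metropolising an arbitrary integrator}
A deterministic map can be made into a valid proposal by adding a little Gaussian noise and running the map again from the proposed point. This is done in \cite{TH}, and the device is related to Bennett's reversible computation \cite{Be}. In high dimension it is not enough by itself, because the Jacobian of the map distorts the noise and the move is rejected. We use the symplectic structure to shape the noise so that the return trip only \emph{rotates} it, while its density keeps a constant normalization.

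Let $\psi$ be any approximation to $\varphi_h$. Denote by $\Phi$ and $\Psi=(\Psi_q,\Psi_p)$ the maps $\varphi_h$ and $\psi$ followed by the flip $p\mapsto-p$. The map $\Phi$ is an involution that preserves $H$ and $\Pi$. Write $\bar z=\Phi(z)$. By symplecticness and $\Phi'(\bar z)=\Phi'(z)^{-1}$,
\begin{equation}\label{eq:blocks}
\varphi_h'(z)=\begin{pmatrix}A&B\\C&D\end{pmatrix},\quad
\varphi_h'(\bar z)=\begin{pmatrix}D^T&B^T\\C^T&A^T\end{pmatrix},\quad
B^TD=D^TB,\quad A^TD-C^TB=I_d.
\end{equation}
The variational equation gives $\|B-hI_d\|\le\sinh h-h\le h^3/5$. So the matrix $S=I_d-h^{-2}BB^T$ has norm at most $h^2$, and we may define
\begin{equation}\label{eq:K}
K(z)=(BB^T)^{-1/2}-DB^{-1}=\frac1h\sum_{k\ge0}\binom{2k}{k}4^{-k}S^k-\frac1{h^2}DB^T\sum_{k\ge0}S^k .
\end{equation}

The algorithm approximates products with $K$ by finite differences. Fix $\eta>0$ and put
\[
F(z,v)=\frac{\|v\|}{\eta^2}\Big(\psi\big(z+\eta^2(0,v/\|v\|)\big)-\psi(z)\Big),\qquad F(z,0)=0 .
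\]
The two components of $F(z,v)$ serve as substitutes for $Bv$ and $Dv$. The first component of $F(\Psi(z),v)$ serves as a substitute for $B^Tv$. Let $\widetilde K(z,v)$ be the result of applying to $v$ the right-hand side of \eqref{eq:K}, with these substitutions and with both sums restricted to $k<n$. Its computation takes $2n+2$ evaluations of $\psi$, including $\psi(z)$.

One step of the chain from the state $q$ is as follows.
\begin{enumerate}
\item Draw independent $p,\xi,\zeta\sim N(0,I_d)$, put $z=(q,p)$, and define $z^\star=(q^\star,p^\star)$ by
\begin{equation}\label{eq:forward}
q^\star=\Psi_q(z)+\eta^2\xi,\qquad p^\star=\Psi_p(z)+\eta^2\widetilde K(z,\xi)+\eta^3\zeta .
\end{equation}
\item Compute the noise that would produce the reverse move:
\begin{equation}\label{eq:backward}
\xi^\star=\eta^{-2}\big(q-\Psi_q(z^\star)\big),\qquad \zeta^\star=\eta^{-3}\big(p-\Psi_p(z^\star)-\eta^2\widetilde K(z^\star,\xi^\star)\big).
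\end{equation}
\item Accept $q^\star$ with probability $a=\min(1,e^{-\Delta})$, where
\[
\Delta=H(z^\star)-H(z)+\tfrac12\big(\|\xi^\star\|^2+\|\zeta^\star\|^2-\|\xi\|^2-\|\zeta\|^2\big).
\]
\end{enumerate}
Because \eqref{eq:forward} is triangular in $(\xi,\zeta)$, the density of $z^\star$ given $z$ is $\exp(-\frac12\|\xi\|^2-\frac12\|\zeta\|^2)$ times a constant that depends only on $\eta$ and $d$. So $e^{-\Delta}$ is the Metropolis--Hastings ratio for $\Pi$. The chain is therefore \emph{exactly} reversible with respect to $\pi$, for every potential and every measurable $\psi$. Hypotheses are needed only to bound the rejection probability.

\begin{theorem}\label{th:metro}
Assume Condition 1 with $s=3$ and $L=1$, and let $h\le1/2$. Let $\psi$ be any twice continuously differentiable map with $\|\psi''\|\le4$ and $\|\psi-\varphi_h\|_2\le\eta^5$, and let $h^n\le\eta$. Then, for an absolute constant $c_1\ge1$, the algorithm above satisfies at stationarity
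\[
\E(1-a)\le(2d/h)^{c_1}\eta .
\]
Each step uses $4n+4$ evaluations of $\psi$ and one new evaluation of $V$.
\end{theorem}
The proof is in Section~\ref{sec:proofs}.

\subsection{Scaling and mixing}
From now on we take
\begin{equation}\label{eq:choice}
\psi=\psi^E,\qquad \eta^5=\sqrt d\,(\Omega h)^n .
\end{equation}
Each step then uses at most $8n^3$ gradient evaluations. The following is our main scaling result.

\begin{theorem}\label{th:explicit}
Assume Condition 1 with $s=2n+1$ and $L=1$, and let $h\le1/(2\Omega)$. With the choice \eqref{eq:choice},
\begin{equation}\label{eq:rej}
\E(1-a)\le(2d/h)^{c_1+1}(\Omega h)^{n/5}.
\end{equation}
The following consequences hold as $d\to\infty$, uniformly over the targets.
\begin{enumerate}
\item[(i)] For every $\mu>0$ there is an $n$, depending only on $\mu$, such that the choice $\delta=h^2=d^{-\mu}$ gives $\E a\to1$ and $d^{\mu}\,\SJD_d\to1$.
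\item[(ii)] Under Condition 2, take $n=\lceil c_2\log(4d)\rceil$ and $h=1/(2\Omega)$, with $c_2$ a sufficiently large absolute constant. Then each step uses $O(\log^3d)$ gradient evaluations, $\E a\to1$, and in the original units $\SJD_d$ is of order $1/(L\log^{12}d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:error} and \eqref{eq:second} verify the hypotheses of Theorem~\ref{th:metro}, and \eqref{eq:rej} follows. Its right-hand side tends to zero in (i) if $n\mu/10>(c_1+1)(1+\mu/2)$. It tends to zero in (ii) because there $\Omega h=1/2$ and $\Omega$ is of order $\log^5d$. In both cases $\eta/h\to0$, so the term $\eta^2\xi$ does not affect \eqref{eq:sjd}. In (ii), returning to the original units divides squared distances by $(2n+1)^2L$.
\end{proof}

No convexity has been used so far. If it is assumed, we also obtain a bound on the total cost.

\begin{theorem}\label{th:mix}
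Assume Condition 2 and $\nabla^2V\succeq(L/\kappa)I_d$. For $0<\varepsilon<1$ and $R\ge1$ put $\ell=\log(4d\kappa R/\varepsilon)$. Use \eqref{eq:choice} with $n=\lceil c_3\ell\rceil$ and $h=1/(2\Omega)$, where $c_3$ is a sufficiently large absolute constant. Then there is $N\le c\kappa\ell^{13}$ such that the law of the $N$-th state is within $\varepsilon$ of $\pi$ in total variation, in each of the following cases.
\begin{enumerate}
\item[(a)] The initial point satisfies $\|\nabla V(q_0)\|\le R\sqrt{Ld}$, and the accept/reject step is omitted. This takes at most $c\kappa\ell^{15}$ gradient evaluations.
\item[(b)] The initial law is at most $R\pi$, and the Metropolis--Hastings chain is run. This takes at most $c\kappa\ell^{16}$ gradient evaluations.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proofs}. Case (a) can serve as a burn-in for the exact chain, whose steps never increase the distance to $\pi$.

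For logistic regression \eqref{eq:logistic} we have $\kappa=1+\|X\|^2/\lambda_0$, and we may take $q_0=0$ and $R=\sqrt m$. The work between two gradient evaluations is $O(nd)$. If $X$ has $\mathrm{nnz}(X)$ nonzero entries, a sample therefore costs
\[
\kappa\,\big(\mathrm{nnz}(X)+d\big)\,\mathrm{polylog}(md\kappa/\varepsilon)
\]
elementary real operations, with no assumption on the design.

\section{Remaining proofs}\label{sec:proofs}
We start with the matrix form of the fluctuation--dissipation argument.

\begin{lemma}\label{lem:kms}
Let $Y$ be a smooth tensor field on $\R^{2d}$ with $j\ge2$ indices, and put $Z=\cL Y$. Assume that $Z$, $\nabla Z$ and $\nabla Y$ are bounded. Then, for every even integer $\rho\ge2j\log(4d)$,
\[
\|Z\|_\rho^2\le e\rho\,\|\nabla Y\|_\rho\,\|\nabla Z\|_\rho .
\]
\end{lemma}
\begin{proof}
For a tensor $T$ with $j$ indices, let $\widehat T$ be the symmetric block diagonal matrix with blocks
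\[
\begin{pmatrix}0&T_I\\T_I^T&0\end{pmatrix},
\]
one for each flattening. Its size is at most $2^j\cdot2(2d)^{j-1}\le(4d)^j$, and $\|\widehat T\|=\|T\|_\flat$. If $T$ depends on $z$, the diagonal blocks of $\sum_b(\partial_b\widehat T)^2$ are $\sum_b\partial_bT_I\,\partial_bT_I^T$ and $\sum_b\partial_bT_I^T\,\partial_bT_I$. These are Gram matrices of flattenings of $\nabla T$, with the new index placed among the columns and among the rows respectively. Hence
\begin{equation}\label{eq:gram}
\Big\|\sum_b(\partial_b\widehat T)^2\Big\|\le\|\nabla T\|_\flat^2 .
\end{equation}

Put $Y_b=\sum_kJ_{kb}\,\partial_k\widehat Y$ and $Z_b=\partial_b\widehat Z$. Up to order and sign, the $Y_b$ are the matrices $\partial_k\widehat Y$. We have $\widehat Z=\sum_bY_b\,\partial_bH$, and $\sum_b\partial_bY_b=0$ because $J$ is antisymmetric. Integration by parts, justified by a cutoff and the boundedness assumptions, gives
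\begin{equation}\label{eq:ibp}
\E\tr\widehat Z^\rho=\E\sum_b\partial_bH\,\tr\big(Y_b\widehat Z^{\rho-1}\big)=\E\sum_b\tr\big(Y_b\,\partial_b(\widehat Z^{\rho-1})\big).
\end{equation}

At a given point, use an orthonormal basis of eigenvectors of $\widehat Z$, with eigenvalues $\lambda_u$. The $(u,v)$ entry of $\partial_b(\widehat Z^{\rho-1})$ is $(Z_b)_{uv}\sum_{l=0}^{\rho-2}\lambda_u^l\lambda_v^{\rho-2-l}$. The sum over $l$ has modulus at most $\frac{\rho-1}2(\lambda_u^{\rho-2}+\lambda_v^{\rho-2})$. By symmetry, the Cauchy--Schwarz inequality and \eqref{eq:gram}, the last integrand in \eqref{eq:ibp} is at most
\begin{align*}
\rho\sum_u\lambda_u^{\rho-2}\sum_{b,v}|(Y_b)_{uv}|\,|(Z_b)_{uv}|
&\le\rho\sum_u\lambda_u^{\rho-2}\Big(\sum_bY_b^2\Big)_{uu}^{1/2}\Big(\sum_bZ_b^2\Big)_{uu}^{1/2}\\
&\le\rho\,\|\nabla Y\|_\flat\|\nabla Z\|_\flat\tr\widehat Z^{\rho-2}.
\end{align*}
Next, $\tr\widehat Z^{\rho-2}\le(4d)^{2j/\rho}(\tr\widehat Z^\rho)^{1-2/\rho}\le e\,(\tr\widehat Z^\rho)^{1-2/\rho}$. H\"older's inequality now yields
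\[
\big(\E\tr\widehat Z^\rho\big)^{2/\rho}\le e\rho\,\|\nabla Y\|_\rho\|\nabla Z\|_\rho ,
\]
and the left-hand side is at least $\|Z\|_\rho^2$.
\end{proof}

\emph{Proof of Theorem~\ref{th:reg}:}

Write $M(t)=\varphi_t'(z)$ and $T_j(t)=(\nabla^jH)(\varphi_t(z))$, regarded as functions of the initial point $z$. Then
\begin{equation}\label{eq:relations}
\dot M=JT_2M,\qquad\nabla T_j=T_{j+1}M,\qquad\cL T_j=\dot T_j,
\end{equation}
and $\|M(t)\|\le e$ for $0\le t\le1$.

Fix $0<\tau\le1/s$ and let $\cD f(t)=f(t+\tau)-f(t)$. Let $r$ be the smallest even integer with $r\ge2s^2\log(4d)$. Define
\[
\alpha_l=\max_{2\le j\le s-l}\ \sup_t\|\cD^lT_j(t)\|_{r/l}\quad(0\le l\le s-2),\qquad
\beta_l=\sup_t\|\cD^lM(t)\|_{r/l}\quad(0\le l\le s-1).
\]
The suprema are over $0\le t\le1-l\tau$, and $r/0=\infty$. Thus $\alpha_0\le1$ and $\beta_0\le e$. The discrete Leibniz rule reads
\[
\cD^l(fg)(t)=\sum_{i=0}^l\binom li\cD^if(t)\,\cD^{l-i}g(t+i\tau).
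\]
Together with \eqref{eq:submult} and H\"older's inequality, it gives
\begin{equation}\label{eq:leibniz}
\|\cD^l(T_jM)(t)\|_{r/l}\le\gamma_l:=\sum_{i=0}^l\binom li\alpha_i\beta_{l-i},\qquad2\le j\le s-l,\quad0\le t\le1-l\tau .
\end{equation}

We now derive a recursion. Let $0\le t\le1-(l+1)\tau$. By \eqref{eq:relations}, $\cD^{l+1}M(t)=\int_t^{t+\tau}J\cD^l(T_2M)(u)\,du$, and so
\begin{equation}\label{eq:recM}
\beta_{l+1}\le\tau\gamma_l,\qquad 0\le l\le s-2 .
\end{equation}
For $2\le j\le s-l-1$ put $Y=\int_t^{t+\tau}\cD^lT_j(u)\,du$. By \eqref{eq:relations}, $Z=\cL Y=\cD^{l+1}T_j(t)$ and
\[
\nabla Y=\int_t^{t+\tau}\cD^l(T_{j+1}M)(u)\,du,\qquad
\nabla Z=\cD^l(T_{j+1}M)(t+\tau)-\cD^l(T_{j+1}M)(t).
\]
These three fields are bounded, and \eqref{eq:leibniz} shows that $\|\nabla Y\|_{r/l}\le\tau\gamma_l$ and $\|\nabla Z\|_{r/l}\le2\gamma_l$.

Choose an even integer $\rho\le r$ in the interval $[r/(l+1),r/l]$. For $l=0$ take $\rho=r$; for $l\ge1$ the interval has length at least $r/s^2\ge2$. Since $\rho\ge r/s\ge2j\log(4d)$, Lemma~\ref{lem:kms} applies and gives
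\begin{equation}\label{eq:recT}
\alpha_{l+1}\le\theta\gamma_l,\qquad\theta=\sqrt{2er\tau},\qquad 0\le l\le s-3 .
\end{equation}
As $\tau\le\theta$, induction in \eqref{eq:leibniz}--\eqref{eq:recT} yields
\[
\alpha_l,\ \beta_l\le e\,l!\,(e\theta)^l,\qquad\gamma_l\le e^2(l+1)!\,(e\theta)^l,\qquad0\le l\le s-2 .
\]
Put $\omega_0=2e^3s^2r$. One more use of \eqref{eq:recM}, together with $(s-1)!\le s^{s-2}$, gives
\[
\beta_{s-1}^2\le e^4\tau^2(\omega_0\tau)^{s-2}\le e^4(\omega_0\tau)^s .
\]

Let $f(t)=J\nabla H(\varphi_t(z))$. The flow transports its own vector field, that is, $f(t)=M(t)f(0)$. Since $r/(s-1)\ge4$, the Cauchy--Schwarz inequality and \eqref{eq:moments} give
\begin{equation}\label{eq:modulus}
\|\cD^{s-1}f(0)\|_2^2\le\beta_{s-1}^2\|\nabla H\|_4^2\le c\,d\,(\omega_0\tau)^s,\qquad0<\tau\le1/s .
\end{equation}

It remains to pass from differences to derivatives. Composition with $\varphi_t$ is a strongly continuous unitary group on $L^2(\Pi;\mathbb C^{2d})$. Let $\sigma$ be the spectral measure of $f(0)$ for this group; its total mass is at most $2d$. The left-hand side of \eqref{eq:modulus} equals $\int|2\sin(\omega\tau/2)|^{2s-2}\sigma(d\omega)$, and the integrand is at least $1$ when $2\le|\omega|\tau\le4$. Taking $\tau=2^{-k}/\omega_0$, $k=0,1,\dots$, we find
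\[
\sigma\big\{2^{k+1}\omega_0\le|\omega|\le2^{k+2}\omega_0\big\}\le c\,d\,2^{-ks}.
\]
Because $s=2n+1$,
\[
\int\omega^{2n}\sigma(d\omega)\le2d\,(2\omega_0)^{2n}+c\,d\,(4\omega_0)^{2n}\sum_{k\ge0}2^{-k}\le d\,(c\,\omega_0)^{2n}.
\]
So $f$ is $n$ times differentiable in $L^2$, and the squared norm of its $n$-th derivative is this integral. The $L^2$ derivatives agree almost everywhere with the pointwise ones, since an $L^2$ convergent sequence of difference quotients has an almost everywhere convergent subsequence. Finally, $\omega_0\le c\,n^4\log(4d)$. \qed

\bigskip
\emph{Proof of Theorem~\ref{th:metro}:}

Put $e=\Psi-\Phi$, so that $\|e''\|\le8$. Let $\mathcal G$ be the event that $\|e\|\le\eta^4$ at the points $z$ and $\bar z$, and at their translates by $\eta^2$ along each of the $2d$ coordinate directions. Both $z$ and $\bar z$ have law $\Pi$. By Markov's inequality and \eqref{eq:shift},
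\begin{equation}\label{eq:good}
\mathbb P(\mathcal G^c)\le2(4d+2)\eta^2 .
\end{equation}

Let $\Theta=(2d/h)\big(1+\|\xi\|+\|\zeta\|+\|\nabla H(\bar z)\|\big)$, and write $O_*(b)$ for any quantity of norm at most $\Theta^cb$. We shall prove that $1-a=O_*(\eta)$ on $\mathcal G$. By \eqref{eq:moments}, each fixed moment of $\Theta$ is bounded by a fixed power of $2d/h$, so this and \eqref{eq:good} imply the theorem. Since $1-a\le1$, we may assume that $\eta$ is smaller than any prescribed fixed negative power of $\Theta$.

We first estimate the finite differences. Let $x\in\{z,\bar z\}$. On $\mathcal G$, Taylor's formula shows that each column of $e'(x)$ has norm at most $6\eta^2$. A second use of Taylor's formula gives
\begin{equation}\label{eq:local}
\Psi(y)=\Phi(x)+\Phi'(x)(y-x)+O_*(\eta^4)\qquad\text{whenever }y=x+O_*(\eta^2).
\end{equation}
For such $y$ we also have $\Psi(y)=\Phi(x)+O_*(\eta^2)$, and $\Phi(x)$ again belongs to $\{z,\bar z\}$. So \eqref{eq:local} applies at all the points used in $F(y,v)$ and $F(\Psi(y),v)$. In view of \eqref{eq:blocks}, the three substitutes computed at $y$ approximate $B(x)v$, $D(x)v$ and $B(x)^Tv$ with error $O_*(\eta^2)\|v\|$, uniformly in $v$.

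The resulting substitute $\widetilde S$ for $S=S(x)$ thus satisfies $\|\widetilde S(v)-Sv\|\le b\|v\|$ for all $v$, where $b=O_*(\eta^2)$ may be assumed to be at most $1/4$. Since $\|S\|\le1/4$, induction gives $\|\widetilde S^k(v)-S^kv\|\le k2^{1-k}b\|v\|$, which is summable in $k$. Truncating the series in \eqref{eq:K} causes an error $O_*(h^{2n})=O_*(\eta^2)$. Hence
\begin{equation}\label{eq:Kapprox}
\widetilde K(y,v)=K(x)v+O_*(\eta^2)\|v\|\qquad\text{whenever }y=x+O_*(\eta^2).
\end{equation}

Next comes the algebra. Let $A,B,C,D$ be as in \eqref{eq:blocks}, and write
\[
K=K(z),\qquad\bar K=K(\bar z)=(B^TB)^{-1/2}-A^TB^{-T}.
\]
Both matrices are $O_*(1)$. The matrix $U=B^T(BB^T)^{-1/2}=(B^TB)^{-1/2}B^T$ is orthogonal, and
\begin{equation}\label{eq:algebra}
D^T+B^TK=U,\qquad A^T+\bar KB^T=U,\qquad C^T+A^TK+\bar KU=0 .
\end{equation}
The first identity follows from $B^TD=D^TB$, and the second is immediate. For the third, note that $\bar KU=B^{-1}-A^T(BB^T)^{-1/2}$. The left-hand side is therefore $(C^TB-A^TD+I_d)B^{-1}$, which vanishes by \eqref{eq:blocks}.

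By \eqref{eq:forward} and \eqref{eq:Kapprox},
\[
z^\star=\bar z+\eta^2(\xi,\,K\xi+\eta\zeta)+O_*(\eta^4).
\]
We apply \eqref{eq:local} with $x=\bar z$ and $y=z^\star$. By \eqref{eq:blocks},
\begin{align*}
\Psi_q(z^\star)&=q+\eta^2(D^T+B^TK)\xi+\eta^3B^T\zeta+O_*(\eta^4),\\
\Psi_p(z^\star)&=p-\eta^2(C^T+A^TK)\xi-\eta^3A^T\zeta+O_*(\eta^4).
\end{align*}
Substitution in \eqref{eq:backward}, with \eqref{eq:Kapprox} and \eqref{eq:algebra}, gives
\begin{align*}
\xi^\star&=-U\xi-\eta B^T\zeta+O_*(\eta^2),\\
\zeta^\star&=\eta^{-1}(C^T+A^TK+\bar KU)\xi+(A^T+\bar KB^T)\zeta+O_*(\eta)=U\zeta+O_*(\eta).
\end{align*}
As $U$ is orthogonal, the noise terms contribute $O_*(\eta)$ to $\Delta$. Also $H(z^\star)-H(z)=H(z^\star)-H(\bar z)=O_*(\eta^2)$. Therefore $1-a\le|\Delta|=O_*(\eta)$ on $\mathcal G$. \qed

\bigskip
Theorem~\ref{th:reg} says nothing about trajectories far from stationarity. To deal with an arbitrary initial point we use the fact that the Gauss method is contractive whether or not it is accurate.

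\begin{lemma}\label{lem:contract}
If $\lambda I_d\preceq\nabla^2V\preceq I_d$ with $\lambda>0$, and $h\le1/4$, then for all $n$, $q$, $x$ and $p$,
\[
\|\psi^G_q(q,p)-\psi^G_q(x,p)\|\le(1-\lambda h^2/4)\|q-x\| .
\]
\end{lemma}
\begin{proof}
Put $v=q-x$ and let $v^\star$ be the difference of the final positions. Let $v_i$ and $g_i$ be the differences of the positions and of the gradients of $V$ at the node $t_i$. Set $b_i=w_i(1-t_i)$, so that $\sum_ib_i=1/2$, and write $|g|^2=\sum_ib_i\|g_i\|^2$. With $\Gamma(t)=\int_0^t\cI g$, elimination of the momenta gives
\[
v_i=v-h^2u_i,\qquad u_i=\int_0^{t_i}\cI\Gamma\,dt,\qquad v^\star=v-h^2\sum_ib_ig_i .
\]
The polynomial $\Gamma-\cI\Gamma$ is a multiple of the Legendre polynomial of degree $n$, so it is orthogonal to $\cI\Gamma$. Using also the exactness of the quadrature,
\[
\|u_i\|^2\le\int_0^1\|\cI\Gamma\|^2dt\le\int_0^1\|\Gamma\|^2dt\le\int_0^1(1-t)\|\cI g\|^2dt=|g|^2 .
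\]
Put $\Sigma=\sum_ib_i\langle v_i,g_i\rangle$. The Hessian bounds imply $\|g_i\|^2\le\langle v_i,g_i\rangle$, and so $|g|^2\le\Sigma$. Therefore
\[
\|v^\star\|^2=\|v\|^2-2h^2\Sigma-2h^4\sum_ib_i\langle u_i,g_i\rangle+h^4\Big\|\sum_ib_ig_i\Big\|^2\le\|v\|^2-2h^2(1-h^2)\Sigma .
\]
Since $\|g_i\|\le\|v_i\|$, the triangle inequality gives $\|v\|/\sqrt2\le(1+h^2)(\sum_ib_i\|v_i\|^2)^{1/2}$. Hence
\[
\Sigma\ge\lambda\sum_ib_i\|v_i\|^2\ge\frac{\lambda\|v\|^2}{2(1+h^2)^2}.
\]
For $h\le1/4$ we conclude that $\|v^\star\|^2\le(1-\lambda h^2/2)\|v\|^2$.
\end{proof}

\emph{Proof of Theorem~\ref{th:mix}:}

After rescaling with $s=2n+1$, Condition 1 holds with $L=1$, and $\nabla^2V\succeq\lambda I_d$ with $\lambda=1/(s^2\kappa)$. In both cases $\E\|\nabla V(q_0)\|\le R\sqrt d$. By \eqref{eq:choice}, $\eta=d^{1/10}2^{-n/5}$. Put
\[
\vartheta=\lambda h^2/8,\qquad N=\lceil n/\vartheta\rceil\le c\kappa\ell^{13}.
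\]
If $c_3$ is large, then $2h^{n+1}\le\vartheta$.

Let $(q_k)$ be the chain that accepts every proposal. Couple it with a chain that uses the exact flow and starts from $x_0\sim\pi$:
\[
q_{k+1}=\psi^E_q(q_k,p_k)+\eta^2\xi_k,\qquad x_{k+1}=(\varphi_h)_q(x_k,p_k)+\eta^2\xi_k .
\]
By the invariance of $\Pi$ and \eqref{eq:shift}, the law of $x_k$ is within $k\eta^2\sqrt d$ of $\pi$ in total variation. By Lemma~\ref{lem:error} and Markov's inequality, $\cE(x_k,p_k)\le\eta^4$ for all $k<N$, except on an event of probability at most $2N^2\eta^2\sqrt d$.

We have $\|\nabla H(q_k,p_k)\|\le\|\nabla H(x_k,p_k)\|+\|q_k-x_k\|$. So \eqref{eq:picard} and Lemma~\ref{lem:contract} give
\[
\|q_{k+1}-x_{k+1}\|\le(1-\vartheta)\|q_k-x_k\|+\cE(x_k,p_k).
\]
Outside the exceptional event it follows that $\|q_N-x_N\|\le e^{-n}\|q_0-x_0\|+\eta^4/\vartheta$. By strong convexity, $\E\|q_0-x_0\|\le2R\sqrt d/\lambda$.

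Conditionally on all the variables other than $\xi_{N-1}$, the states $q_N$ and $x_N$ are Gaussian with covariance $\eta^4I_d$, and their means differ by $q_N-x_N$. Their laws are thus within $\E\min(1,\|q_N-x_N\|/\eta^2)$ of each other. Altogether, the distance from the law of $q_N$ to $\pi$ is at most
\begin{equation}\label{eq:tv}
3N^2\eta^2\sqrt d+\frac{\eta^2}{\vartheta}+\frac{2R\sqrt d}{\lambda}\,\frac{e^{-n}}{\eta^2}\le(2nd\kappa)^cR\,2^{-n/5}.
\end{equation}

In case (b), the law of the Metropolis--Hastings chain is at most $R\pi$ at every step, because $\pi$ is invariant. By \eqref{eq:rej}, the probability of a rejection in the first $N$ steps is at most $NR(2d/h)^{c_1+1}2^{-n/5}$, which obeys a bound of the same form as \eqref{eq:tv}. If there is no rejection, the chain coincides with $(q_k)$.

For $c_3$ large, the sum of the two bounds is at most $\varepsilon$. The numbers of gradient evaluations are at most $Nn^2$ in case (a) and $8Nn^3$ in case (b). \qed

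\section{Outlook: sharp exponents and tuning}\label{sec:outlook}
The arbitrarily favourable scalings found in \cite{DSZ} for products are thus attainable on a large class of dependent targets. Our estimates are, however, less precise than those for products. For the $n$-stage Gauss method we obtain the variance exponent $2/(n+1)$, whereas the exponent for products is $1/(2n+1)$. We do not know the sharp value under Condition 1. We have not identified a limit law for $\Delta$, and so we offer no optimal acceptance rate.

The analysis is specific to collocation. The intermediate stages of a splitting method do not follow the exact trajectory closely, so Theorem~\ref{th:reg} does not control their errors, and we make no claim about those methods.

No attempt has been made to reduce the constants or the powers of the logarithm, and the results assume exact arithmetic. Since the algorithm of Section~\ref{sec:MH} is reversible for all values of $h$, $n$ and $\eta$, these parameters may be tuned empirically without introducing bias. Whether it then competes with the Verlet integrator in dimensions of practical interest is a matter for numerical study.

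\end{document}
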